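# Successive Rank-One Approximation under Oblivious Perturbations: Sharp Limits at Odd and Even Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mu, Hsu and Goldfarb proved that successive rank-one approximation (SROA) recovers a symmetric orthogonally decomposable tensor of order $p\ge3$ and dimension $n$, with weights of magnitude at least one, under every perturbation of operator norm $\varepsilon\le cn^{-1/(p-1)}$. We determine how far this can be improved, for fixed $p$ and large $n$, when the perturbation is arbitrary but the component basis is uniformly random and independent of it. The answer depends on the parity of $p$. For even $p$, a small constant noise level is tolerated, and the largest possible probability of an error exceeding $t$ is $\exp(-\Theta(nt/\varepsilon^p))$ for $2\varepsilon\le t\le c\min\{1,n\varepsilon^p\}$. For odd $p$ and unit weights, each small perturbation has a drift vector $m$, and SROA passes from error at most $2\varepsilon$ to a spurious component at $n\|m\|^p\approx1$. This can happen at $\varepsilon\asymp n^{-1/p}$. We also construct traceless perturbations that cause it at $\varepsilon\asymp n^{-1/(3p)}$, and show that no traceless perturbation causes it at a smaller order.

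## 1. Introduction

The eigenvalue decomposition of a symmetric matrix can be computed by repeatedly subtracting a best rank-one approximation. This scheme is called *successive rank-one approximation (SROA)*. For tensors of order $p\ge3$ it fails in general, but Zhang and Golub [13] showed that it is exact on *symmetric orthogonally decomposable (SOD)* tensors. In applications the input is only close to such a tensor:

$$\widehat{\mathcal T}=\sum_{i=1}^n\lambda_iv_i^{\otimes p}+\mathcal E,\qquad |\lambda_i|\ge1,\qquad\|\mathcal E\|\le\varepsilon,\tag{1.1}$$

where $V=[v_1,\dots,v_n]$ is an orthogonal matrix and $\mathcal E$ is symmetric.

**Nearly SOD tensors.** Mu, Hsu and Goldfarb [8, Theorem 3.1] proved that if $\varepsilon\le cn^{-1/(p-1)}$, then SROA recovers each $\lambda_i$ to within $2\varepsilon$ and each $v_i$ to within $20\varepsilon/|\lambda_i|$. They treat odd $p$ and note that the same guarantee holds for even $p$. Their experiments draw $\mathcal E$ independently of the signal and show no growth of the error from step to step. They later asked whether the dependence on $n$ can be removed [9, Open Question 1].

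**Oblivious perturbations.** Those experiments suggest that errors might accumulate only if the perturbation is tailored to the components. To test this, we let $\mathcal E$ be arbitrary and then draw $V$ from Haar measure. We call such a perturbation *oblivious*. The model also covers a fixed $V$ with any orthogonally invariant random perturbation.

The suggestion is true for even $p$ and false for odd $p$. The table gives the order of the largest $\varepsilon$ at which SROA has small error with high probability, for all weights in (1.1) and all perturbations in the given class.

| Perturbation | $p$ even | $p$ odd |
|---|---|---|
| oblivious | $1$ | $n^{-1/p}$ |
| oblivious and traceless | $1$ | $n^{-1/(3p)}$ |
| symmetrized i.i.d. Gaussian | $1$ | $1$ |

The main contributions are three lower bounds, each with a matching upper bound.

1. For odd $p$ and unit weights, we locate the failure of SROA for *every* small $\mathcal E$, including the leading constant (Theorem 3.2). It is governed by the *drift* $m$, the mean displacement of a single random component. Each deflation leaves behind about $-m^{\otimes p}$, and SROA fails when these terms together outweigh a true component.
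2. To first order, the drift is a trace of $\mathcal E$. We construct tensors with no nonzero entry at a repeated index, hence with no traces, whose drift still has order $\varepsilon^3$ (Theorem 2.3). This gives the exponent $1/(3p)$.
3. For even $p$ the drift vanishes and failure is a rare event. We find the logarithm of its largest possible probability up to a constant factor (Theorem 3.4).

In particular, the dependence on $n$ in the question of [9] cannot be removed. For odd $p$ it cannot be removed even for traceless oblivious perturbations.

**Related analyses.** Dimension-free guarantees are known for other estimators, namely constrained deflation with a bounded ratio of weights [9] and orthogonally decomposable approximation in operator norm [2]. Seddik et al. [10, 11] study deflation under Gaussian noise when the rank stays bounded.

The closest analysis at growing rank is that of Auddy and Yuan [3, Section 4.2], for nonsymmetric power iteration with deflation. They assume an operator norm bound on the matrix of first-order errors, which resembles the first condition in (3.1) below. They also require the smallest weight to exceed those errors by a factor of order $r^{1/4}$, where $r$ is the rank.

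Our deflation lemma builds on an observation of [1, 8]: a deflation error acts weakly on the other components. The trace vector $\tau$ used below also appears in algorithms for tensor PCA [6].

**Notation.** We view a symmetric tensor $\mathcal A$ as a multilinear form. We write $\mathcal Ax^{\otimes p}=\mathcal A(x,\dots,x)$ and $\mathcal Ax^{\otimes p-1}=\mathcal A(x,\dots,x,\cdot)\in\mathbb R^n$. Its operator norm equals $\max_{\|x\|=1}|\mathcal Ax^{\otimes p}|$ by Banach's theorem [4]. It is *traceless* if $\sum_i\mathcal A(e_i,e_i,\cdot,\dots,\cdot)=0$. The symbols $c,C$ and $O(\cdot)$ involve positive constants that depend only on $p$ and may change between occurrences.

We use concentration of measure in the following form [5], [7, Theorem 5.17]. Let $f$ be $L$-Lipschitz on the unit sphere of $\mathbb R^n$, or on either connected component of the orthogonal group with the Frobenius metric. Then, under the uniform measure,

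$$\mathbb P(|f-\mathbb Ef|\ge Ls)\le2e^{-cns^2},\qquad\text{and hence}\qquad\mathbb E|f-\mathbb Ef|^4\le CL^4/n^2.\tag{1.2}$$

**A motivating example.** In independent component analysis, suppose that we observe $Vs+\nu$. Here $s$ has independent coordinates and $\nu$ is interference independent of $s$. The $p$-th cumulant tensor of the observation has the form (1.1) after scaling, with $\mathcal E$ the cumulant tensor of $\nu$. This perturbation can be highly structured and does not shrink with the sample size, yet it need have no relation to $V$. Our results distinguish the use of skewness ($p=3$) from the use of kurtosis ($p=4$) in this situation.

> **Algorithm 1 (SROA).** Set $\widehat{\mathcal T}_0=\widehat{\mathcal T}$. For $k=1,\dots,n$, choose
> $$(\hat\lambda_k,\hat v_k)\in\operatorname*{arg\,min}_{\lambda\in\mathbb R,\ \|v\|=1}\|\widehat{\mathcal T}_{k-1}-\lambda v^{\otimes p}\|_F$$
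> and set $\widehat{\mathcal T}_k=\widehat{\mathcal T}_{k-1}-\hat\lambda_k\hat v_k^{\otimes p}$.

**Setting.** Throughout, (1.1) holds, $p\ge3$ is fixed, $n\ge C$ and $0<\varepsilon\le c$. Unless stated otherwise, the weights and $\mathcal E$ are deterministic and $V$ is Haar distributed. For odd $p$ we choose signs so that $\lambda_i>0$ and $\hat\lambda_k\ge0$. The error of a run is

$$\mathrm{err}=\min_\pi\max_{j}\ \max\big\{|\hat\lambda_j-\lambda_{\pi(j)}|,\ |\lambda_{\pi(j)}|\,\|\hat v_j-v_{\pi(j)}\|\big\}.$$

The minimum is over permutations and, for even $p$, over the signs of the $\hat v_j$. Thus $\mathrm{err}\le2\varepsilon$ implies the conclusion of [8]. All our upper and lower bounds hold for every way of breaking ties in Algorithm 1.

**Organization.** Section 2 studies a single step and constructs the traceless example. Section 3 states and proves the results on the full decomposition. Two technical lemmas are proved in the appendices.

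## 2. Rank-One Approximation

### 2.1. Review of the One-Step Bound

A best rank-one approximation $\hat\lambda x^{\otimes p}$ of $\mathcal R$ maximizes $|\mathcal Rx^{\otimes p}|$ over unit vectors, so $\mathcal Rx^{\otimes p-1}=\hat\lambda x$. If the same term is written as $\beta\xi^{\otimes p}$, this condition becomes

$$\mathcal R\xi^{\otimes p-1}=\mu\xi,\qquad\mu=\beta\|\xi\|^{2p-2}.\tag{2.1}$$

We say that a rank-one term is *$\eta$-close to component $j$* if it equals $\beta\xi^{\otimes p}$ with

$$\xi=v_j+y/\lambda_j,\qquad y\perp v_j,\qquad\|y\|\le\eta,\qquad|\beta-\lambda_j|\le\eta.$$

For $\eta\le1/2$, the pair $\hat\lambda=\beta\|\xi\|^p$, $\hat v=\xi/\|\xi\|$ then satisfies

$$|\hat\lambda-\lambda_j|\le\eta+C\eta^2,\qquad|\lambda_j|\,\|\hat v-v_j\|\le\eta.\tag{2.2}$$

The following is a version of [8, Theorem 2.2], proved by the same method.

**Lemma 2.1.** *Let $\mathcal R=\sum_{i\in S}\lambda_iv_i^{\otimes p}+\mathcal E'$, where $S\ne\emptyset$ and $\mathcal E'$ is symmetric with $\|\mathcal E'\|\le\varepsilon'\le c$. Put $\Lambda=\max_{i\in S}|\lambda_i|$. Every best rank-one approximation $\hat\lambda x^{\otimes p}$ of $\mathcal R$ is $C\varepsilon'$-close to a component $j\in S$ with $|\lambda_j|\ge\Lambda-2\varepsilon'$.*

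*Proof.* Let $x_i=\langle v_i,x\rangle$, and let $j\in S$ maximize $|\lambda_j||x_j|^{p-2}$. Then

$$\Lambda-\varepsilon'\le|\hat\lambda|\le|\lambda_j||x_j|^{p-2}+\varepsilon'.$$

Hence $|\lambda_j|\ge\Lambda-2\varepsilon'$ and $|x_j|\ge1-2\varepsilon'/\Lambda$. Write $\xi=x/x_j=v_j+h$, so that $h\perp v_j$ and $\|h\|^2\le C\varepsilon'/\Lambda$. By (2.1),

$$(\mu-\lambda_j)v_j+\mu h=\sum_{i\in S\setminus\{j\}}\lambda_i\langle v_i,h\rangle^{p-1}v_i+\mathcal E'\xi^{\otimes p-1}.$$

The right side has norm at most $\Lambda\|h\|^2+C\varepsilon'\le C\varepsilon'$. So $|\mu-\lambda_j|$ and $\|\lambda_jh\|$ are at most $C\varepsilon'$. Finally, $|\beta-\mu|\le C|\mu|\|h\|^2\le C\varepsilon'$. ∎

### 2.2. The Drift of a Single Rank-One Approximation

For a unit vector $v$, let $P_v=I-vv^\top$ and $\Psi_v(z)=P_vz/(1+\langle v,z\rangle)$. Let $\mathcal F$ be symmetric with $\|\mathcal F\|\le c$, and consider

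$$h=\Psi_v\big(\mathcal F(v+h)^{\otimes p-1}\big),\qquad\|h\|\le1.\tag{2.3}$$

The right side has norm at most $C\|\mathcal F\|$ and is $C\|\mathcal F\|$-Lipschitz in $(v,h)$. By the contraction principle there is a unique solution $h_{\mathcal F}(v)$. It is orthogonal to $v$, has norm at most $C\|\mathcal F\|$, and is $C\|\mathcal F\|$-Lipschitz in $v$.

By (2.1) and Lemma 2.1, $v+h_{\mathcal F}(v)$ is the direction of the best rank-one approximation of $v^{\otimes p}+\mathcal F$. For $v$ uniform on the sphere, define the *drift* and the *trace vector* by

$$m(\mathcal F)=\mathbb E\,h_{\mathcal F}(v),\qquad\tau(\mathcal F)=\mathbb E\,\mathcal Fv^{\otimes p-1}.$$

If $\mathcal F$ is traceless, the coordinates of $\mathcal Fx^{\otimes p-1}$ are harmonic and vanish at the origin, so $\tau(\mathcal F)=0$.

**Lemma 2.2.** *Let $\mathcal F$ be symmetric with $\|\mathcal F\|\le c$.*

*(a) Let $\xi=v+h$ with $h\perp v$ and $\|h\|\le1$, and let $\|g\|\le1/4$. If $v+\mathcal F\xi^{\otimes p-1}+g$ is a multiple of $\xi$, then $\|h-h_{\mathcal F}(v)\|\le C\|g\|$.*

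*(b) We have $h_{\mathcal F}(v)=P_v\mathcal Fv^{\otimes p-1}+O(\|\mathcal F\|^2)$.*

*(c) If $p$ is even, then $m(\mathcal F)=0$. If $p$ is odd, then*

$$m(\mathcal F)=\frac{n-1}{n+p-1}\,\tau(\mathcal F)+O(\|\mathcal F\|^3).$$

*Proof.* The hypothesis of (a) gives $h=\Psi_v(\mathcal F\xi^{\otimes p-1}+g)$. Subtracting (2.3) gives $\|h-h_{\mathcal F}(v)\|\le C\|\mathcal F\|\|h-h_{\mathcal F}(v)\|+C\|g\|$, and (a) follows.

Expanding (2.3) gives $h_{\mathcal F}=h_1+h_2+O(\|\mathcal F\|^3)$, where

$$h_1=P_v\mathcal Fv^{\otimes p-1},\qquad h_2=(p-1)P_v\mathcal F(v,\dots,v,h_1,\cdot)-(\mathcal Fv^{\otimes p})h_1.$$

This proves (b).

For even $p$, uniqueness in (2.3) gives $h_{\mathcal F}(-v)=-h_{\mathcal F}(v)$, so $m(\mathcal F)=0$. For odd $p$, the function $h_1$ is even and $h_2$ is odd, so $\mathbb Eh_2=0$. For a standard Gaussian vector $g$, integration by parts gives $\mathbb E(\mathcal Fg^{\otimes p})g=p\,\mathbb E\mathcal Fg^{\otimes p-1}$. Since $\mathbb E\|g\|^{p+1}=(n+p-1)\mathbb E\|g\|^{p-1}$, we get $\mathbb E(\mathcal Fv^{\otimes p})v=\frac p{n+p-1}\tau(\mathcal F)$. Hence $\mathbb Eh_1=\frac{n-1}{n+p-1}\tau(\mathcal F)$. ∎

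For example, for odd $p$ the tensor defined by

$$\mathcal Ex^{\otimes p}=\varepsilon\langle e_1,x\rangle\|x\|^{p-1}\tag{2.4}$$

has norm $\varepsilon$ and drift $(1-1/n)(\varepsilon/p)e_1+O(\varepsilon^3)$.

### 2.3. A Traceless Perturbation with Large Drift

The cubic remainder in Lemma 2.2(c) cannot be improved.

**Theorem 2.3.** *Let $p$ be odd and $Cn^{-1/4}\le\varepsilon\le c$. There is a symmetric tensor $\mathcal E$, whose entries vanish whenever two indices coincide, with $\|\mathcal E\|\le\varepsilon$ and $\|m(\mathcal E)\|\ge c\varepsilon^3$.*

The tensor has two parts. The first moves two separate groups of coordinates in a correlated way, creating a correlation of order $\varepsilon^2$. The second turns this correlation into a displacement along a fixed axis.

*Proof.* Write $p=2q+1$ and $N=\lfloor(n-1)/(3q+1)\rfloor$.

*Step 1: a bilinear product.* We need a bilinear map $a\circ b=(a^\top M_kb)_{k\le N}$ on $\mathbb R^N$ with

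$$\|a\circ b\|\le C\|a\|\|b\|,\qquad\langle M_k,M_l\rangle=N\delta_{kl}.$$

Take matrices $M_k$ with independent $\mathcal N(0,1/N)$ entries. The first property holds with probability $1-o(1)$, by a Gaussian tail bound and a union bound over nets of three unit spheres. The matrix $S=(\langle M_k,M_l\rangle/N)_{k,l}$ is the sample covariance of $N^2$ standard Gaussian vectors in $\mathbb R^N$. Its spectrum therefore lies in $[1/2,2]$ with probability $1-o(1)$ [12, Section 4.6]. Composing the map with $S^{-1/2}$ gives both properties.

The second property implies that if $a,b$ are independent and centered with covariance $I/N$, then $a\circ b$ is centered with covariance $I/N$.

*Step 2: the tensor.* From the coordinates of $x\in\mathbb R^n$, select a scalar $x_0$ and disjoint blocks $a_1,\dots,a_q$, $a'_1,\dots,a'_q$, $b_1,\dots,b_{q+1}$ of length $N$. With products taken from left to right, put

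$$A=a_1\circ\dots\circ a_q,\qquad A'=a'_1\circ\dots\circ a'_q,\qquad B=b_1\circ\dots\circ b_{q+1},$$

$$Q=\langle A,A'\rangle,\qquad G_1=\langle A,B\rangle,\qquad G_2=\langle A',B\rangle,\qquad G=G_1+G_2,\qquad f=x_0Q+G.$$

The polynomials $Q$, $x_0Q$, $G_1$ and $G_2$ are multilinear forms of norm at most $C$ in distinct blocks. So all their derivatives have operator norm at most $C$ on the ball of radius 2.

Define $\mathcal Ex^{\otimes p}=psf(x)$, where $s=c\varepsilon$ is chosen so that $\|\mathcal E\|\le\varepsilon$. Then $\mathcal Ex^{\otimes p-1}=s\nabla f(x)$. Every monomial of $f$ is squarefree, so the entries of $\mathcal E$ with a repeated index vanish.

*Step 3: expansion of the drift.* Let $v$ be uniform on the sphere. Functions written without an argument are evaluated at $v$. The functions $v_0,Q,f$ are centered and $C$-Lipschitz, so (1.2) gives

$$\mathbb E(|v_0|+|Q|+|f|)\le Cn^{-1/2}.$$

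Put $\xi=v+h_{\mathcal E}(v)$, $\mu=1+s\langle v,\nabla f(\xi)\rangle$ and $\zeta=\mu\xi$. Euler's identity gives $\mu=1+psf+O(s^2)$. Hence $\mathbb E|\mu-1|\le C(s^2+sn^{-1/2})$.

Equation (2.3) says that $\zeta=v+s\mu^{1-p}\nabla f(\zeta)$. It follows that

$$h_{\mathcal E}(v)_0=s\mu^{-p}Q(\zeta)+O(s|v_0|),\qquad\zeta=v+s\nabla f+s^2(\nabla^2f)\nabla f+O(s^3+s|\mu-1|).$$

Taylor's formula now gives

$$\mu^{-p}Q(\zeta)=Q+s\langle\nabla Q,\nabla f\rangle+s^2H_f+O(s^3+s|\mu-1|+s|Q|),$$

where

$$H_f=\nabla^2f(\nabla Q,\nabla f)+\tfrac12\nabla^2Q(\nabla f,\nabla f).$$

The polynomial $\langle\nabla Q,\nabla f\rangle$ has odd degree, so its mean is zero. Define $H_G$ by replacing $f$ with $G$. We have $\nabla f=\nabla G+v_0\nabla Q+Qe_0$, and neither $\nabla Q$ nor $\nabla G$ has an $e_0$ component. So $H_f=H_G+O(|v_0|+|Q|)$. Taking expectations,

$$m(\mathcal E)_0=s^3\,\mathbb EH_G(v)+O(s^4+sn^{-1/2}).\tag{2.5}$$

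*Step 4: the leading coefficient.* First evaluate $H_G$ at $g\sim\mathcal N(0,I_n/N)$. Then $A,A',B$ depend on independent blocks, and each has covariance $I/N$. Let $J_A,J_{A'},J_B$ be their Jacobians.

The part $J_i$ of $J_A$ belonging to $a_i$ is independent of $a_i$ and satisfies $A=J_ia_i$. Comparing covariances gives $\mathbb EJ_iJ_i^\top=I$. Therefore

$$\mathbb EJ_AJ_A^\top=\mathbb EJ_{A'}J_{A'}^\top=qI,\qquad\mathbb EJ_BJ_B^\top=(q+1)I.$$

Expand $H_G$ using $G=G_1+G_2$. The orthogonal map $a_1\mapsto-a_1$ negates $Q$ and $G_1$ and fixes $G_2$. So every term containing $G_1$ twice or $G_2$ twice has mean zero. The remaining terms are

$$\begin{aligned}
\nabla^2Q(\nabla G_1,\nabla G_2)&=\langle J_AJ_A^\top B,\ J_{A'}J_{A'}^\top B\rangle,\\
\nabla^2G_1(\nabla Q,\nabla G_2)&=\langle J_AJ_A^\top A',\ J_BJ_B^\top A'\rangle,\\
\nabla^2G_2(\nabla Q,\nabla G_1)&=\langle J_{A'}J_{A'}^\top A,\ J_BJ_B^\top A\rangle.
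\end{aligned}$$

By independence, their means are $q^2$, $q(q+1)$ and $q(q+1)$. The polynomial $H_G$ is homogeneous of degree $3p-5$, so

$$\mathbb EH_G(v)=\frac{3q^2+2q}{\mathbb E\|g\|^{3p-5}}\ge c.$$

For $Cn^{-1/4}\le\varepsilon\le c$, the first term of (2.5) dominates the remainder. ∎

## 3. Full Decomposition Analysis

Put

$$w_j=\lambda_jh_{\mathcal E/\lambda_j}(v_j),\qquad m_j=\mathbb Ew_j=\lambda_j\,m(\mathcal E/\lambda_j).$$

Thus $w_j$ is the scaled displacement that component $j$ would suffer if it were alone. The first theorem shows that only the means of these displacements accumulate.

**Theorem 3.1.** *Let $K\ge1$, and suppose that $\alpha:=K\varepsilon^p+\sum_j\|m_j\|^p\le c$. With probability at least $1-e^{-nK}$,*

$$\mathrm{err}\le\tfrac32\varepsilon+C\alpha.$$

The next three results show that this bound is sharp.

**Theorem 3.2 (odd order).** *Let $p$ be odd, let all weights equal one, and put $m=m(\mathcal E)$. Fix $\gamma\in(0,1/2)$, and suppose that $\varepsilon\le\varepsilon_0(p,\gamma)$ and $n\ge n_0(p,\gamma)$. With probability at least $1-\exp(-cn^{1/3})$, the following hold.*

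*(a) If $n\|m\|^p\le1-\gamma$, then $\mathrm{err}\le2\varepsilon$.*

*(b) If $n\|m\|^p\ge1+\gamma$, then some output $\hat v_k$ is within distance $\gamma$ of $-m/\|m\|$ and satisfies $|\langle\hat v_k,v_j\rangle|\le\gamma$ for all $j$. In particular, $\mathrm{err}\ge1$.*

For the perturbation (2.4), the transition occurs at $\varepsilon=(p+o(1))n^{-1/p}$. Since $\|m_j\|\le C\varepsilon$ always holds, Theorem 3.1 rules out a transition at a smaller order.

**Corollary 3.3 (traceless perturbations).** *Let $p$ be odd.*

*(a) If $\tau(\mathcal E)=0$ and $n\varepsilon^{3p}\le c$, then $\mathrm{err}\le2\varepsilon+Cn\varepsilon^{3p}$ with probability at least $1-e^{-n}$.*

*(b) If $Cn^{-1/(3p)}\le\varepsilon\le c$, there is a traceless $\mathcal E$ with $\|\mathcal E\|\le\varepsilon$ for which the following holds at unit weights. With probability at least $1-\exp(-cn^{1/3})$, some output satisfies $\max_j|\langle\hat v_k,v_j\rangle|\le1/10$.*

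*Proof.* For (a), Lemma 2.2(c) gives $\|m_j\|\le C\varepsilon^3$, and we apply Theorem 3.1 with $K=1$. For (b), the tensor of Theorem 2.3 has $n\|m\|^p\ge2$, and we apply Theorem 3.2 with $\gamma=1/10$. ∎

**Theorem 3.4 (even order).** *Let $p$ be even and $2\varepsilon\le t\le c$.*

*(a) For all weights and all $\mathcal E$ as in (1.1), $\mathrm{err}\le t$ with probability at least $1-\exp(-cnt/\varepsilon^p)$.*

*(b) If also $t\le cn\varepsilon^p$, there are weights in $\{1,2,3\}$ and a tensor $\mathcal E$ with $\|\mathcal E\|\le\varepsilon$ for which the following holds. With probability at least $\exp(-Cnt/\varepsilon^p)$, some $\hat\lambda_k$ is farther than $t$ from every weight.*

At $t=2\varepsilon$, the extra condition in (b) reads $\varepsilon\ge Cn^{-1/(p-1)}$. So at even order the conclusion of [8] can fail once its hypothesis is exceeded by a constant factor. From there up to a small constant noise level, its largest failure probability is $\exp(-\Theta(n/\varepsilon^{p-1}))$.

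### 3.1. Deflation Analysis

Let $\theta=C_0\varepsilon$, where $C_0\ge2$ is large enough that $\|w_j\|,\|m_j\|\le\theta$ and that the next lemma holds. Call a family $U=[u_1,\dots,u_n]$ *$K$-diffuse* if

$$\|U\|\le\theta,\qquad\sum_{i\ne j}s_{ij}^4\le K\theta^4,\qquad\text{where }s_{ij}=|\langle v_i,u_j\rangle|+|\langle u_i,v_j\rangle|+|\langle u_i,u_j\rangle|.\tag{3.1}$$

**Lemma 3.5.** *For $K\ge1$, with probability at least $1-e^{-nK}$ there is a $K$-diffuse family with $\sum_j\|w_j-m_j-u_j\|^p\le K\theta^p$.*

The second lemma is deterministic. Call a run *$\eta$-accurate through step $k$* if the components can be renumbered so that, for each $j\le k$:

- the term produced at step $j$ is $\eta$-close to component $j$;
- $|\lambda_i|\le|\lambda_j|+1/2$ for all $i>j$.

Write that term as $\beta_j\xi_j^{\otimes p}$ with $\xi_j=v_j+y_j/\lambda_j$, and set $\Delta_j=\lambda_jv_j^{\otimes p}-\beta_j\xi_j^{\otimes p}$. Then

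$$\widehat{\mathcal T}_k=\sum_{i>k}\lambda_iv_i^{\otimes p}+\mathcal E+\sum_{i\le k}\Delta_i.\tag{3.2}$$

For a family of vectors $(z_j)$, write $|z|_p=(\sum_{j\le k}\|z_j\|^p)^{1/p}$. Given a diffuse family, put

$$d_j=y_j-u_j,\qquad\rho=|d|_p,\qquad\chi=\max_{j\le k}\Big(\sum_{i\le k}|\langle v_j,d_i\rangle|^p\Big)^{1/p}.$$

**Lemma 3.6.** *Let $U$ be $K$-diffuse. Suppose that the run is $\eta$-accurate through step $k$, with $\theta\le\eta\le c$ and $\rho\le5$. Then:*

*(a) $|y-w|_p\le C\eta^{2/3}\rho+CK^{1/p}\theta^2$.*

*(b) The run is $\eta'$-accurate through step $k$, where*

$$\eta'=\varepsilon+C\eta^2+C\min\big\{\chi^2,\ \sqrt{\eta\rho^p}+\rho^p\big\}.$$

*(c) $\big\|\sum_{i\le k}(\Delta_i+\lambda_i^{1-p}d_i^{\otimes p})\big\|\le C\sqrt\eta$. In particular, $\|\sum_{i\le k}\Delta_i\|\le C\sqrt\eta+\rho^p$.*

Part (a) is used in both directions. It shows that interactions between steps can neither amplify nor cancel the accumulated displacement. The two lemmas are proved in Appendices A and B.

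### 3.2. Proof of Theorem 3.1

We prove a deterministic statement that also covers partial runs.

**Proposition 3.7.** *Let $U$ be $K$-diffuse, with $K\ge1$ and $K\theta^p\le\alpha\le c$, and let $k_0\le n$. Suppose that $\sum_{j\in S}\|w_j-u_j\|^p\le\alpha$ whenever $|S|\le k_0$. Then every run is $\eta_1$-accurate through step $k_0$, where $\eta_1=\frac54\varepsilon+C\alpha$. Over these steps, $|y-w|_p\le C\eta_1^{2/3}\alpha^{1/p}$.*

*Proof.* We show by induction on $k$ that the run is $\eta_1$-accurate through step $k$ and that $\rho\le4\alpha^{1/p}$. The case $k=0$ is trivial.

Assume this for some $k<k_0$. By (3.2), Lemma 3.6(c) and Lemma 2.1, the run is $C\sqrt{\eta_1}$-accurate through step $k+1$. Let $\eta$ be the least number at least $\theta$ for which it is $\eta$-accurate through that step. Then $\eta$ is small, and the new value of $\rho$ is at most $4\alpha^{1/p}+2\eta\le5$.

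Lemma 3.6(a) gives

$$\rho\le|w-u|_p+|y-w|_p\le\alpha^{1/p}+C\eta^{2/3}\rho+C\theta\alpha^{1/p},$$

so $\rho\le4\alpha^{1/p}$. Lemma 3.6(b) and the minimality of $\eta$ give

$$\eta\le\theta+C(\eta^2+\sqrt{\eta\alpha}+\alpha),$$

so $\eta\le C(\varepsilon+\alpha)$. Substituting this into Lemma 3.6(b) yields accuracy

$$\varepsilon+C(\varepsilon^2+\sqrt{\varepsilon\alpha}+\alpha)\le\tfrac54\varepsilon+C\alpha.$$

The last constant does not depend on the constant in $\eta_1$. We use it to define $\eta_1$, and then choose $c$ small enough for the steps above. This closes the induction. The bound on $|y-w|_p$ follows from Lemma 3.6(a). ∎

On the event of Lemma 3.5, we have $\sum_j\|w_j-u_j\|^p\le2^{p-1}(K\theta^p+\sum_j\|m_j\|^p)$. Proposition 3.7 with $k_0=n$, together with (2.2), proves Theorem 3.1. ∎

### 3.3. When $p$ is Odd

*Proof of Theorem 3.2.* Let $z=-m/\|m\|$, or any fixed unit vector if $m=0$. Put

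$$\iota=n^{-1/3},\qquad\omega=\sqrt\varepsilon+\sqrt\iota,\qquad\kappa_k=k\|m\|^p.$$

By (1.2) and Lemma 3.5, with the stated probability we have $\max_j|\langle z,v_j\rangle|\le\iota$, and the conclusion of Lemma 3.5 holds with $K=1$. We work on this event.

Let $(*_k)$ be the statement that the run is $\frac54\varepsilon$-accurate through step $k$, that $\kappa_k<1+\gamma$, and that $|d-m|_p\le\sqrt\varepsilon$. It holds for $k=0$. Assume it for some $k<n$.

*The residual.* We have $\rho\le\kappa_k^{1/p}+\sqrt\varepsilon\le2$. By Hölder's inequality,

$$\Big\|\sum_{i\le k}d_i^{\otimes p}-km^{\otimes p}\Big\|\le C|d-m|_p.$$

Lemma 3.6(c), with $\eta=\theta$, therefore gives

$$\widehat{\mathcal T}_k=\sum_{i>k}v_i^{\otimes p}+\kappa_kz^{\otimes p}+\mathcal E',\qquad\|\mathcal E'\|\le C\sqrt\varepsilon.$$

*The next step.* Let $x=\hat v_{k+1}$ and $x_i=\langle v_i,x\rangle$. Evaluating $\widehat{\mathcal T}_k$ at $v_{k+1}$ and at $z$ gives

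$$\hat\lambda_{k+1}\ge\max\{1,\kappa_k\}-C\omega.$$

Let $J=\{i>k:|x_i|>\sqrt\iota\}$, so that $|J|\le1/\iota$. The other indices contribute at most $\sqrt\iota$ to $\sum_{i>k}|x_i|^p$. The Gram matrix of $z$ and $(v_i)_{i\in J}$ has norm at most $1+\iota\sqrt{|J|}$. Hence $\langle z,x\rangle^2+\sum_{i\in J}x_i^2\le1+\sqrt\iota$, and

$$\hat\lambda_{k+1}\le\max\Big\{\max_{i>k}(x_i)_+,\ \kappa_k\langle z,x\rangle_+\Big\}+C\omega.$$

According to which entry attains this maximum, one of the following holds.

- **(A)** We have $\kappa_k\le1+C\omega$, $|\hat\lambda_{k+1}-1|\le C\omega$, and $x_i\ge1-C\omega$ for some $i>k$.
- **(B)** We have $\kappa_k\ge1-C\omega$ and $\|x-z\|\le C\sqrt\omega$.

*Case (A) implies $(*_{k+1})$.* First, $\kappa_{k+1}\le1+C\omega+\theta^p<1+\gamma$. Next, the run is $C\sqrt\omega$-accurate through step $k+1$. Let $\eta\ge\theta$ be least such that it is $\eta$-accurate through that step. The new value of $\rho$ is at most $2+2\eta\le5$.

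By Lemma 3.6(a) and the inequality $\iota n^{1/p}\le1$,

$$|d-m|_p\le|y-w|_p+\theta\le C\eta^{2/3},\qquad\chi\le\iota n^{1/p}\|m\|+|d-m|_p\le C\eta^{2/3}.$$

Lemma 3.6(b) improves the accuracy to $\varepsilon+C\eta^{4/3}$. This is less than $\eta$, because $\eta$ is small and at least $2\varepsilon$. Minimality forces $\eta=\theta$. The accuracy is then at most $\frac54\varepsilon$, and $|d-m|_p\le C\varepsilon^{2/3}\le\sqrt\varepsilon$.

*Conclusion.* Take $\omega$ small in terms of $\gamma$. If $\kappa_n\le1-\gamma$, case (B) never occurs. Then $(*_n)$ and (2.2) give (a). If $\kappa_n\ge1+\gamma$, then $(*_n)$ is false, so (B) occurs at some step. At that step $\|x-z\|\le\gamma/2$, and $|\langle x,v_j\rangle|\le\gamma/2+\iota\le\gamma$ for all $j$. ∎

### 3.4. When $p$ is Even

*Proof of Theorem 3.4.* By Lemma 2.2(c), every $m_j$ is zero. Part (a) follows from Theorem 3.1 with $K=ct/\varepsilon^p$. This is at least one because $t\ge2\varepsilon$ and $\varepsilon$ is small.

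For (b), let $k=\lceil(12p)^pt/\varepsilon^p\rceil$ and $r=k^{1/p}\varepsilon$. The hypotheses ensure that $k\le n-2$, that $\varepsilon\le r^p$, and that $r$ is small. Take $\lambda_1=\dots=\lambda_k=3$, $\lambda_{k+1}=2$, and all other weights equal to one. Define

$$\mathcal Ex^{\otimes p}=\varepsilon\langle e_{k+1},x\rangle\sum_{i\le k}\langle e_i,x\rangle^{p-1}.$$

Then $\|\mathcal E\|\le\varepsilon$, and $\mathcal Ee_i^{\otimes p-1}=(\varepsilon/p)e_{k+1}$ for $i\le k$.

*The event.* For a small constant $\delta=\delta(p)$, consider the event

$$\big\|[v_1,\dots,v_{k+1}]-[e_1,\dots,e_{k+1}]\big\|\le\delta.$$

Orthonormal $(k+1)$-frames lie in the operator norm unit ball of a space of dimension $n(k+1)$. By comparison of volumes, they are covered by at most $(3/\delta)^{n(k+1)}$ balls of radius $\delta$ centered at frames. By invariance, all such balls have the same probability. The event therefore has probability at least $(\delta/3)^{n(k+1)}\ge\exp(-Cnt/\varepsilon^p)$.

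On this event, Lemma 2.2(b) gives

$$w_i=(\varepsilon/p)v_{k+1}+O(\delta\varepsilon+\varepsilon^2),\qquad i\le k.\tag{3.3}$$

*The run.* Apply Proposition 3.7 with $U=0$, $K=1$, $k_0=k+1$ and $\alpha=(k+1)\theta^p$. The run is $\eta_1$-accurate through step $k+1$, with $\eta_1\le Cr^p$. By the ordering condition in the definition of accuracy, the first $k$ steps extract the components of weight 3. The next step extracts $v_{k+1}$.

Choose the sign of $x=\hat v_{k+1}$ so that $\|x-v_{k+1}\|\le\eta_1$. For $i\le k$,

$$3\langle\xi_i,x\rangle=\langle w_i,x\rangle+3\langle v_i,x\rangle+\langle y_i-w_i,x\rangle.$$

The first term is at least $\varepsilon/(2p)$ by (3.3). Taking $\ell_p$ norms over $i\le k$ gives

$$3\Big(\sum_{i\le k}\langle\xi_i,x\rangle^p\Big)^{1/p}\ge\frac r{2p}-3\eta_1-C\eta_1^{2/3}r\ge\frac r{4p}.$$

Also, $\widehat{\mathcal T}x^{\otimes p}\le\max_i\lambda_i|\langle v_i,x\rangle|^{p-2}+\varepsilon\le2+\varepsilon$, and $\beta_i\ge2$ for $i\le k$. Consequently,

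$$\hat\lambda_{k+1}=\widehat{\mathcal T}x^{\otimes p}-\sum_{i\le k}\beta_i\langle\xi_i,x\rangle^p\le2+\varepsilon-2\Big(\frac r{12p}\Big)^p\le2+\varepsilon-2t<2-t.$$

By (2.2), $\hat\lambda_{k+1}\ge3/2$. So it is farther than $t$ from each of $1$, $2$ and $3$. ∎

**Remark.** In the range of part (b), the theorem measures how much an adversary must know about the signal. Rotating the example to each center of the covering gives a list of $\exp(Cnt/\varepsilon^p)$ perturbations. For every $V$, some member of this list forces $\mathrm{err}>t$. By part (a) and a union bound, a list of size $\exp(cnt/\varepsilon^p)$ contains such a member only with exponentially small probability. Thus $\Theta(nt/\varepsilon^p)$ bits about $V$ are necessary and sufficient at even order. At odd order, Theorem 3.2(b) needs none.

### 3.5. Gaussian Perturbations

Gaussian perturbations have very small drift. Experiments with them therefore do not reveal the obstruction at odd order.

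**Proposition 3.8.** *Fix $V$ and weights with $|\lambda_i|\ge1$. Let $\mathcal E$ be the symmetrization of an array with independent $\mathcal N(0,\sigma^2)$ entries, where $\sigma\sqrt n\le c$. Then $\mathrm{err}\le C\sigma\sqrt n$ with probability at least $1-\exp(-cn^{1/3})$.*

*Proof.* By invariance, we may take $V$ Haar distributed and independent of $\mathcal E$. A net argument gives $\|\mathcal E\|\le\varepsilon:=C\sigma\sqrt n$ with probability at least $1-e^{-n}$.

Let $\varphi$ equal one on $[0,\varepsilon]$, vanish on $[2\varepsilon,\infty)$, and be linear in between. Fix $j$ and put $M=\varphi(\|\mathcal E\|)\,m_j$. This is a $C$-Lipschitz function of the Gaussian array. Orthogonal invariance gives $\mathbb EM=0$.

Write $\xi_v=v+h_{\mathcal E/\lambda_j}(v)$. Differentiating (2.3) shows that the derivative of $m_j$ in a symmetric direction $\mathcal H$ is $\mathbb E_vL_v\mathcal H\xi_v^{\otimes p-1}$, for matrices with $\|L_v\|\le C$. With $v,v'$ independent, the squared Frobenius norm of this derivative is at most

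$$\mathbb E_{v,v'}\operatorname{tr}(L_vL_{v'}^\top)\langle\xi_v,\xi_{v'}\rangle^{p-1}\le Cn\,\mathbb E_{v,v'}\langle\xi_v,\xi_{v'}\rangle^2\le C(n\|m_j\|^2+1).$$

The last step applies (1.2) in $v$ for fixed $v'$. Differentiating the cutoff adds a rank-one term of norm at most $C$.

The Gaussian Poincaré inequality now gives $\mathbb E\|M\|^2\le C\sigma^2(n\mathbb E\|M\|^2+1)$. Since $\sigma^2n$ is small, $\mathbb E\|M\|^2\le C\sigma^2$. By Gaussian concentration, $\|M\|\le\varepsilon n^{-1/3}$ except with probability $\exp(-cn^{1/3})$. A union bound over $j$ gives $\sum_j\|m_j\|^p\le\varepsilon^p$. Apply Theorem 3.1 conditionally on $\mathcal E$, with $K=1$. ∎

## 4. Conclusion

For oblivious perturbations, the dependence on dimension in [8] disappears at even order, apart from an event whose probability is determined by Theorem 3.4. At odd order it remains, because the rank-one approximations share a bias. Requiring the perturbation to be traceless reduces this bias from order $\varepsilon$ to order $\varepsilon^3$, and no further.

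Our results assume that each rank-one problem is solved exactly, and the constant in Theorem 3.2 is proved only for equal weights. We have also not treated the binary and uniform noise models of [8] with a fixed basis, since they are not orthogonally invariant.

## Appendix A. Proof of Lemma 3.5

Condition on $\det V$. Since $n\ge3$, this does not change the joint law of any two columns. Put

$$\phi_j(v)=\lambda_jh_{\mathcal E/\lambda_j}(v)-m_j,\qquad U(V)=[\phi_1(v_1),\dots,\phi_n(v_n)].$$

Each $\phi_j$ is centered, is $C\varepsilon$-Lipschitz, and has norm at most $C\varepsilon$. We first show that $U(V)$ is diffuse with constant probability, and then amplify.

*Operator norm.* For a unit vector $x$, (1.2) gives

$$\mathbb E\|U(V)^\top x\|^2=\sum_j\mathbb E\langle\phi_j(v_j),x\rangle^2\le C\varepsilon^2.$$

The function $V\mapsto\|U(V)^\top x\|$ is $C\varepsilon$-Lipschitz. Apply (1.2) to it and take a union bound over a $1/2$-net of at most $5^n$ vectors $x$. This gives $\|U(V)\|\le C\varepsilon$ with probability at least $3/4$.

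*Fourth moments.* Let $i\ne j$ and condition on $v_j$. We may generate $v_i$ by projecting an independent uniform unit vector $v$ onto $v_j^\perp$ and normalizing. Then $\|v_i-v\|\le\sqrt2|\langle v,v_j\rangle|$. Hence, by (1.2), every centered $L$-Lipschitz function $f$ on the sphere satisfies

$$\mathbb E[f(v_i)^4\mid v_j]\le CL^4/n^2.$$

Apply this to $f=\langle\cdot,\phi_j(v_j)\rangle$ and to $f=\langle\phi_i(\cdot),\phi_j(v_j)\rangle$. For the family $U(V)$ we obtain $\mathbb Es_{ij}^4\le C\varepsilon^4/n^2$. Markov's inequality gives $\sum_{i\ne j}s_{ij}^4\le C\varepsilon^4$ with probability at least $3/4$.

*Amplification.* Let $\Omega$ be the closed set of matrices satisfying both bounds. The Frobenius distance to $\Omega$ is 1-Lipschitz and vanishes with probability at least $1/2$. By (1.2), its mean is at most $C/\sqrt n$. Applying (1.2) again, with probability at least $1-e^{-nK}$ there is $V'\in\Omega$ with $\|V-V'\|_F^2\le CK$.

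Take $U=U(V')$. Since $\|v_j-v_j'\|\le2$,

$$\sum_j\|w_j-m_j-u_j\|^p\le C\varepsilon^p\sum_j\|v_j-v'_j\|^2\le CK\varepsilon^p,$$

$$\sum_{i,j}\langle v_i-v'_i,u_j\rangle^4\le\sum_i\|U^\top(v_i-v_i')\|^4\le CK\varepsilon^4.$$

The second estimate transfers the bound on $\sum s_{ij}^4$ from $V'$ to $V$. Taking $C_0$ large completes the proof. ∎

## Appendix B. Proof of Lemma 3.6

Set $y_i=u_i=d_i=0$ for $i>k$, which preserves (3.1). Set $s_{ii}=0$. Write $D_i=\|d_i\|$, so that $D_i\le2\eta$.

*Optimality condition.* For $j\le k$, equations (2.1) and (3.2) give

$$(\mu_j-\lambda_j)v_j+\frac{\mu_j}{\lambda_j}y_j=\mathcal E\xi_j^{\otimes p-1}+g_j,\tag{B.1}$$

where $\mu_j=\beta_j\|\xi_j\|^{2p-2}=\beta_j+O(\eta^2)$ and

$$g_j=\sum_{i>j}\lambda_i\langle v_i,\xi_j\rangle^{p-1}v_i+\sum_{i<j}\Delta_i\xi_j^{\otimes p-1}.$$

The left side of (B.1) has norm at most $C\eta$. Using this, and then Lemma 2.2(a) with $\mathcal F=\mathcal E/\lambda_j$, we get

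$$\|g_j\|\le C\eta,\qquad\|y_j-w_j\|\le C\|g_j\|.\tag{B.2}$$

Since $y_j\perp v_j$ and $\mu_j/\lambda_j=1+O(\eta)$, equation (B.1) also gives

$$\max\{|\beta_j-\lambda_j|,\|y_j\|\}\le\varepsilon+C\eta^2+\|g_j\|.\tag{B.3}$$

*Structure of $g_j$.* Put $r_{ij}=|\langle v_i,y_j\rangle|+|\langle y_i,v_j\rangle|+|\langle y_i,y_j\rangle|$. We claim that

$$g_j=\sum_{i\ne j}(A_{ij}v_i+B_{ij}y_i),\qquad|A_{ij}|,|B_{ij}|\le Cr_{ij}^{p-1}.$$

For $i>j$, this follows from $\langle v_i,\xi_j\rangle=\langle v_i,y_j\rangle/\lambda_j$ and $|\lambda_i|\le\frac32|\lambda_j|$.

For $i<j$, let $a=\langle v_i,\xi_j\rangle$ and $b=\langle y_i,\xi_j\rangle$, so that $|a|+|b|\le r_{ij}$. Then

$$A_{ij}=(\lambda_i-\beta_i)a^{p-1}-\beta_i\big[(a+b/\lambda_i)^{p-1}-a^{p-1}\big],\qquad B_{ij}=-\frac{\beta_i}{\lambda_i}(a+b/\lambda_i)^{p-1}.$$

The claim follows because $|\beta_i|\le2|\lambda_i|$ and $|\lambda_i|\ge1$.

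Splitting $y_i=u_i+d_i$ and using $\|U\|\le1$, we obtain

$$\|g_j\|\le C\Big(\sum_{i\ne j}r_{ij}^{2p-2}\Big)^{1/2}+C\sum_{i\ne j}r_{ij}^{p-1}D_i.\tag{B.4}$$

Let $t_{ij}=|\langle v_i,d_j\rangle|+|\langle u_i,d_j\rangle|$. Then

$$r_{ij}\le s_{ij}+t_{ij}+t_{ji}+D_iD_j\quad(i\ne j),\qquad\sum_is_{ij}^2\le9\theta^2,\qquad\sum_it_{ij}^2\le4D_j^2.$$

Since $\rho\le5$, the terms $t_{ij}$ and $D_iD_j$ contribute at most $CD_j^2$ to (B.4). Hence

$$\|g_j\|\le C(e_j+f_j+D_j^2+a_j+b_j),\tag{B.5}$$

where the nonnegative scalars $e_j,f_j,a_j,b_j$ are defined by

$$e_j^2=\sum_is_{ij}^4,\qquad f_j=\sum_is_{ij}^2D_i,\qquad a_j^2=\sum_it_{ji}^{2p-2},\qquad b_j=\sum_it_{ji}^{p-1}D_i.$$

Summing over $j$ first and using $p\ge3$ gives

$$\sum_ja_j^2\le\sum_i(2D_i)^{2p-2}\le C\eta\rho^p,\qquad\sum_jb_j\le\sum_i(2D_i)^{p-1}D_i\le C\rho^p.\tag{B.6}$$

*Part (a).* We bound the $\ell_p$ norm over $j$ of each term in (B.5).

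- We have $e_j\le9\theta^2$ and $\sum_je_j^2\le K\theta^4$, so $\|e\|_p\le CK^{1/p}\theta^2$.
- The matrix $(s_{ij}^2)$ has row and column sums at most $9\theta^2$, so $\|f\|_p\le9\theta^2\rho$.
- The sequence $(D_j^2)$ has $\ell_p$ norm at most $2\eta\rho$.

By the first bound in (B.2), we may replace $a_j$ and $b_j$ in (B.5) by their minima with $\eta$. Then (B.6) gives

$$\sum_j\min\{a_j,\eta\}^p+\sum_j\min\{b_j,\eta\}^p\le\eta^{p-2}\sum_ja_j^2+\eta^{p-1}\sum_jb_j\le C\eta^{p-1}\rho^p.$$

Since $(p-1)/p\ge2/3$, the second bound in (B.2) proves (a).

*Part (b).* We have $e_j+f_j+D_j^2\le C\eta^2$. By (B.6), $a_j+b_j\le C(\sqrt{\eta\rho^p}+\rho^p)$.

For the other bound, put $T_j=(\sum_it_{ji}^p)^{1/p}$. Then $T_j\le\chi+\theta\rho\le C$. Monotonicity of $\ell_p$ norms gives $a_j\le T_j^{p-1}$, and Hölder's inequality gives $b_j\le T_j^{p-1}\rho$. So $a_j+b_j\le C(\chi^2+\eta^2)$. Substituting these estimates into (B.5) and (B.3) proves (b).

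*Part (c).* For a unit vector $x$, put $x_i=\langle v_i,x\rangle$ and $z_i=\langle y_i,x\rangle$. Then $|z_i|\le\eta$ and $\|z\|_p\le\theta+\rho\le6$. We have

$$\Delta_ix^{\otimes p}=(\lambda_i-\beta_i)(x_i+z_i/\lambda_i)^p-\sum_{l=1}^p\binom pl\lambda_i^{1-l}x_i^{p-l}z_i^l.$$

Sum over $i\le k$. The first term and the terms with $l\le p-2$ contribute $O(\eta)$. By the Cauchy–Schwarz inequality, the term $l=p-1$ contributes at most $p(\sum_iz_i^{2p-2})^{1/2}\le C\sqrt\eta$ in absolute value. For $l=p$, Hölder's inequality gives

$$\sum_{i\le k}\big|z_i^p-\langle d_i,x\rangle^p\big|\le C\|U^\top x\|_p\le C\theta.$$

This proves (c). ∎
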